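# A Short Proof of Some Exact Penalty Results for Subanalytic Nonlinear Programs and Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Fukushima (Ref. 1) studied feasible programs with continuous subanalytic constraints on a compact subanalytic set. They showed that a fractional power of the residual is an exact penalty if a certain difference of objective values is continuous subanalytic. Their proof quotes the subanalytic Łojasiewicz inequality, which carries all the difficulty. We give a short proof that starts from the definition of a subanalytic set: if exactness fails, a Lagrange multiplier relation forces a function with a pole to equal a power series. The only geometric tool is curve selection for complex analytic equations, whose proof is included. With two further textbook facts on complex analytic sets, the method also covers Hölder continuous objectives. Under convexity and a constraint qualification, both results carry over to programs with equilibrium constraints.

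**Key Words.** Exact penalty functions, mathematical programs with equilibrium constraints, subanalytic sets, Łojasiewicz inequality, Lagrange multipliers, curve selection.

## 1. Introduction

An exact penalty moves constraints into the objective without changing the solution set. For a mathematical program with equilibrium constraints (MPEC), the usual constraint qualifications fail, and a fractional power of the residual may be needed. Such penalties were studied by Luo, Pang, and Ralph (Ref. 2), following Warga (Ref. 3) and Dedieu (Ref. 4). Lin and Fukushima (Ref. 1) replaced the Lipschitz assumption on the objective in Ref. 2 by other conditions. We take their Theorem 2.3 as the main theorem; it is Theorem 2.1 below.

The proof in Ref. 1 is brief because it quotes the Łojasiewicz inequality for subanalytic functions. The theorem implies that inequality in turn (Remark 2.1), so a complete proof must include a proof of the inequality. The proofs known to us rest on the structure theory of subanalytic sets. Bierstone and Milman reach the inequality after the complement and uniformization theorems (Ref. 5, Theorem 6.4). Valette reaches it after some thirty pages on cell decomposition and the preparation of subanalytic functions (Ref. 6, Theorem 2.2.5). For analytic functions, there are also proofs by resolution of singularities; see Ref. 7.

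In this paper, three short lemmas replace that theory, and this is the sense in which the proof is simpler. We use no complement theorem, stratification, quantifier elimination, or resolution. The idea is to examine only the minimizers of the penalized problems. Their multiplier relation is an analytic equation, so it can be tested along a complex arc, with no need to respect any inequality. As in Ref. 1, we obtain no estimate of the exponent.

The individual devices have precedents. Passing to a planar image is standard (Ref. 5). Obtaining multipliers from a quadratic penalty follows McShane (Ref. 8), and the form used here is close to the complementary approximate KKT condition of Ref. 9. Comparing a function with its derivative along an arc is the method of Milnor (Ref. 10) and of the Bochnak–Łojasiewicz inequality; see Ref. 11, Section 4. The minimization in Theorem 2.3 adapts a device of Ioffe (Ref. 12), and the passage from an inequality to exactness is classical (Ref. 13, Proposition 2.4.3). Our contribution is their combination, which we have not found in the literature.

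Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $(u)_+=\max\{0,u\}$. For $q\ge n$, the map $\pi:R^q\to R^n$ is the projection onto the first $n$ coordinates, and functions on $R^n$ are viewed as functions on $R^q$ through $\pi$. Terms of a subsequence keep their original indices.

**Definition 1.1.** See Refs. 1–2. A set $A\subseteq R^n$ is subanalytic if every point of $R^n$ has a neighborhood $U$ with $A\cap U=\pi(E)$ for some bounded semianalytic set $E\subseteq R^q$. Semianalytic means that, near each point of $R^q$, the set $E$ is a finite union of pieces, each given by finitely many real analytic equations and strict inequalities. A function is subanalytic if its graph is.

Products and finite intersections of subanalytic sets are subanalytic: keep the auxiliary variables of the sets side by side. So are coordinate projections of a bounded subanalytic set: cover its closure by finitely many $U$ and unite the sets $E$, padded with zero coordinates. Hence, on a compact subanalytic set, continuous subanalytic functions are closed under sums, products, absolute values, and positive parts, and finitely many of them have a compact subanalytic joint image. No other property of subanalytic sets is used.

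**Definition 1.2.** A function $\theta$ is Hölder continuous on $X$, with order $p>0$ and constant $L$, if $|\theta(x)-\theta(y)|\le L\|x-y\|^p$ for all $x,y\in X$.

## 2. Penalty Results for Nonlinear Programs

Let $X\subseteq R^n$ be closed, let $\theta:X\to R$, and let $g,h$ be continuous mappings on $X$. Consider the program

$$\min\ \theta(x),\qquad \text{s.t.}\quad x\in X,\quad g(x)\le0,\quad h(x)=0, \tag{1}$$

whose feasible region $W$ is assumed to be nonempty. With the residual

$$r(x)=\sum_i(g_i(x))_++\sum_j|h_j(x)|,$$

the penalized problem is

$$\min\ \theta(x)+\alpha r(x)^{1/\gamma},\qquad \text{s.t.}\quad x\in X. \tag{2}$$

Put $\theta^*=\inf_W\theta$. If $\theta^*=-\infty$, neither problem has a solution, so we may assume that $\theta^*$ is finite. For $d\in W$, let $\theta_d(x)$ be the value of $\theta$ at the first point of $W$ on the segment from $x$ to $d$. Thus $\theta_d\ge\theta^*$ on $X$ and $\theta_d=\theta$ on $W$.

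**Theorem 2.1.** See Ref. 1, Theorem 2.3. Let $X$ be compact subanalytic and let $g_i,h_j$ be continuous subanalytic. Suppose that $\theta-\theta_d$ is continuous subanalytic for some $d\in W$. Then there exist $\alpha^*,\gamma^*>0$ such that (1) and (2) have the same solutions for all $\alpha\ge\alpha^*$ and $\gamma\ge\gamma^*$.

Our tool is the following classical fact, proved in Section 4. Here $C[[t]]$ is the ring of formal power series with complex coefficients.

**Theorem 2.2.** Complex Curve Selection. Let $G_1,\dots,G_l,H$ be holomorphic near $w^*$. Suppose that $w^*$ is a limit of points at which every $G_i$ vanishes and $H$ does not. Then there is a vector $w(t)$ with entries in $C[[t]]$ such that $w(0)=w^*$, every $G_i(w(t))$ is the zero series, and $H(w(t))$ is not.

The first lemma is a multiplier rule that needs no constraint qualification.

**Lemma 2.1.** Let $A\subseteq R^n$ be compact subanalytic. For $k=1,2,\dots$, let $a_k$ minimize over $A$ a function $\Phi_k$ that is continuously differentiable near $a_k$, and let $0<\delta_k\le1/k$. Then, along a subsequence, there exist points $z_k\to z^*$ in some $R^q$, a real analytic function $\phi$ near $z^*$ with $\phi(z_k)\ne0$, and scalars $\eta_k$ such that

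$$\|\pi(z_k)-a_k\|\le\delta_k,\qquad |\eta_k|\le\delta_k,\qquad \left\|\nabla\Phi_k(z_k)+\eta_k\frac{\nabla\phi(z_k)}{\phi(z_k)}\right\|\le\delta_k. \tag{3}$$

**Proof.** We may assume that $a_k$ converges. Take $E$ as in Definition 1.1 at the limit, and choose $b_k\in E$ with $\pi(b_k)=a_k$ for large $k$. Along a subsequence, the $b_k$ converge to a point $z^*$ and lie in one piece of $E$ near $z^*$. Let $\phi$ be the sum of the squares of the equations of this piece. Strict inequalities persist near $b_k$, so every zero of $\phi$ in a small closed ball $B_k$ about $b_k$ projects into $A$.

Fix $k$, and let $y_j$ minimize $\Phi_k(y)+\|y-b_k\|^2+j\phi(y)$ over $B_k$. Comparison with $b_k$ gives

$$\|y_j-b_k\|^2+j\phi(y_j)\le\Phi_k(b_k)-\Phi_k(y_j).$$

The right side is bounded, so every cluster point of $y_j$ is a zero of $\phi$ and projects into $A$. By the minimality of $a_k$, the right side has upper limit at most $0$. Hence $y_j\to b_k$ and $j\phi(y_j)\to0$. For large $j$, the point $y_j$ is interior to $B_k$, and so

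$$\nabla\Phi_k(y_j)+j\nabla\phi(y_j)=-2(y_j-b_k).$$

Take $z_k=y_j$ and $\eta_k=j\phi(y_j)$, with $j$ so large that also $\eta_k\le\delta_k$ and $2\|z_k-b_k\|\le\delta_k$. This proves (3) if $\phi(z_k)\ne0$ for infinitely many $k$. Otherwise, $\nabla\phi(z_k)=0$ for large $k$ because $\phi\ge0$, and (3) holds with $\phi$ replaced by the constant $1$. □

The second lemma says that small multiples of logarithmic gradients cannot cancel a logarithmic pole.

**Lemma 2.2.** Let $\phi_0,\dots,\phi_m$ be holomorphic near $z^*\in C^q$, with $\phi_0(z^*)=0$. Let $z_k\to z^*$, where no $\phi_i$ vanishes at any $z_k$, and let $c_k\to(c^*,0,\dots,0)$ in $C^{m+1}$. If the vectors

$$\xi_k=\sum_{i=0}^m c_{k,i}\frac{\nabla\phi_i(z_k)}{\phi_i(z_k)}$$

are bounded, then $c^*=0$.

**Proof.** We may assume that $\xi_k$ converges. After multiplication by $H=\phi_0\cdots\phi_m$, the equations $\xi=\sum_i c_i\nabla\phi_i(z)/\phi_i(z)$ are holomorphic in $(z,c,\xi)$. Theorem 2.2 gives a solution $(z(t),c(t),\xi(t))$ that starts at the limit of $(z_k,c_k,\xi_k)$ and for which each series $P_i(t)=\phi_i(z(t))$ is nonzero. By the chain rule,

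$$\xi(t)^Tz'(t)=\sum_{i=0}^m c_i(t)\frac{P_i'(t)}{P_i(t)}.$$

Now $P_i'/P_i$ is $n_i/t$ plus a power series, where $n_i$ is the order of $P_i$. Comparing the coefficients of $1/t$ gives $0=c^*n_0$. Since $\phi_0(z^*)=0$, we have $n_0\ge1$. □

Together, these lemmas prove the Łojasiewicz inequality in the following form.

**Lemma 2.3.** Let $r\ge0$ and $\psi$ be continuous subanalytic functions on a compact subanalytic set $X$, with $\psi=0$ wherever $r=0$. Then $\psi\le kr^{1/k}$ on $X$ for some positive integer $k$.

**Proof.** Suppose not. Then, for every $k$, the function

$$\Phi_k(u,v)=ku^{1/k}-v$$

has a negative minimum on the compact subanalytic set $A=\{(r(x),\psi(x)):x\in X\}$, say at $a_k=(u_k,v_k)$. We have $v_k>0$, and therefore

$$0<u_k<(v_k/k)^k\to0.$$

Since $A$ can meet the line $u=0$ only at the origin, $a_k\to0$.

Choose $\delta_k\in(0,1/k]$ so small that $u>0$, $ku^{1/k}<v$, and $k\delta_k<v$ at all points within distance $\delta_k$ of $a_k$. Apply Lemma 2.1 and divide the last inequality of (3) by $v(z_k)$. We obtain

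$$\left\|\frac{\nabla v}{v}-\frac{u^{1/k}}{v}\,\frac{\nabla u}{u}-\frac{\eta_k}{v}\,\frac{\nabla\phi}{\phi}\right\|<\frac1k\qquad\text{at } z_k.$$

The coefficients $u^{1/k}/v$ and $\eta_k/v$ are smaller than $1/k$ in absolute value, and $v(z^*)=0$. Since $\phi$ extends holomorphically near $z^*$, Lemma 2.2 applies to $(v,u,\phi)$ and yields $1=0$. □

**Proof of Theorem 2.1.** Apply Lemma 2.3 to $\psi=\theta_d-\theta$. With $K=\gamma^*=k$, we get

$$\theta^*-\theta(x)\le Kr(x)^{1/\gamma^*},\qquad\forall x\in X. \tag{4}$$

Let $M=\max\{1,\max_Xr\}$ and $\alpha^*=KM^{1/\gamma^*}+1$. For $\gamma\ge\gamma^*$, we have $(r/M)^{1/\gamma^*}\le(r/M)^{1/\gamma}\le r^{1/\gamma}$. Hence, for $\alpha\ge\alpha^*$,

$$\theta(x)+\alpha r(x)^{1/\gamma}\ge\theta^*+r(x)^{1/\gamma},\qquad\forall x\in X.$$

Thus the objective of (2) exceeds $\theta^*$ off $W$ and equals $\theta$ on $W$. The two problems therefore have the same solutions. □

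The rest of this section is not needed for Theorem 2.1. We first use the same lemmas to prove Theorem 2.5 of Ref. 1, which is stated there without proof and contains the Lipschitz case of Ref. 2. We need two textbook facts on complex analytic sets (Ref. 14).

(a) If $V,V'$ are complex analytic subsets of an open set $\Omega$, then the closure of $V\setminus V'$ in $\Omega$ is analytic.

(b) Rückert's Nullstellensatz: let $Y$ be complex analytic, and let $s,u$ be holomorphic near $w^*\in Y$. If $s$ vanishes on $Y\cap\{u=0\}$ near $w^*$, then $s^N=uH$ on $Y$ near $w^*$, for some integer $N\ge1$ and some holomorphic $H$.

**Theorem 2.3.** Let $X,g,h$ be as in Theorem 2.1, let $W\ne\emptyset$, and let $\theta$ be Hölder continuous on $X$. Then the conclusion of Theorem 2.1 holds.

**Proof.** Comparison with a nearest point of $W$ gives

$$\theta^*-\theta(x)\le L\operatorname{dist}(x,W)^p,\qquad\forall x\in X. \tag{5}$$

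It suffices to show that $\operatorname{dist}(x,W)^2\le kr(x)^{1/k}$ on $X$ for some $k$, since (4) then holds with $K=Lk^{p/2}$ and $\gamma^*=2k/p$.

Suppose that, for each $k$, this fails at some $x_k\in X$. Let $a_k$ minimize

$$\Phi_k(x,u)=ku^{1/k}+\|x-x_k\|^2$$

over the graph of $r$ on $X$. The minimum is less than $\operatorname{dist}(x_k,W)^2$. Hence $u>0$ and $ku^{1/k}<(\operatorname{diam}X)^2$ at $a_k$. Choose $\delta_k\in(0,1/k]$ so that $u>\delta_k$ and $ku^{1/k}<(\operatorname{diam}X)^2$ within distance $\delta_k$ of $a_k$. Apply Lemma 2.1, and put

$$s_k=u(z_k)^{1/k},\qquad \mu_k=\eta_k/u(z_k).$$

Then $0<s_k\to0$ and $|\mu_k|\le1$. By (3), there are bounded vectors $\xi_k$ such that $w_k=(z_k,s_k,\mu_k,\xi_k)$ solves

$$s\,\frac{\nabla u}{u}+\mu u\,\frac{\nabla\phi}{\phi}=\xi,\qquad u\phi\ne0. \tag{6}$$

We may assume that $w_k\to w^*$. By (a), the closure $Y$ of the set of complex solutions of (6) near $w^*$ is analytic. By Lemma 2.2, applied to $(u,\phi)$ with coefficients $(s,\mu u)$, we have $s=0$ at every point of $Y$ where $u=0$. By (b), there are $N$ and $K'$ such that, for large $k$,

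$$s_k^N\le K'u(z_k)=K's_k^k.$$

This contradicts $0<s_k\to0$. □

**Remark 2.1.** Theorem 2.1 contains the Łojasiewicz inequality. Let $h,\psi$ be continuous subanalytic on a compact subanalytic set $X$, with $\emptyset\ne h^{-1}(0)\subseteq\psi^{-1}(0)$. Minimize $\theta=-|\psi|$ subject to $h=0$. Then $\theta_d=0$, and exactness gives $|\psi|\le\alpha|h|^{1/\gamma}$ on $X$. This is why the inequality was proved here and not quoted.

**Remark 2.2.** Theorems 2.4 and 2.6 of Ref. 1 concern a Hölder continuous $\theta$ on a closed set $X$ and need no subanalyticity. If $r\ge\beta\operatorname{dist}(\cdot,W)^\nu$ on $X$ with $\beta,\nu>0$, then (5) gives

$$\theta+\alpha r^{p/\nu}\ge\theta^*+(\alpha-L\beta^{-p/\nu})r^{p/\nu}.$$

So this penalty is exact for $\alpha>L\beta^{-p/\nu}$, which is the first theorem.

In the second, $X$ is convex, $h$ is absent, and $\varphi=\max_ig_i$ is strongly convex with order $\sigma>0$ and constant $c>0$; that is,

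$$\varphi(tx+(1-t)z)\le t\varphi(x)+(1-t)\varphi(z)-ct(1-t)\|x-z\|^\sigma$$

for $x,z\in X$ and $t\in[0,1]$. Let $x\in X\setminus W$, and let $z$ be a nearest point of $W$. Then $\varphi(z)\le0$, and the left side is positive for $0<t\le1$. Dropping the term $\varphi(z)$, dividing by $t$, and letting $t\to0$ gives $r(x)\ge\varphi(x)\ge c\operatorname{dist}(x,W)^\sigma$. This proves the second theorem, with $c$ in place of the constant $c/2$ of Ref. 1.

## 3. Penalty Results for MPECs

Consider the problem

$$\min\ f(x,y),\qquad\text{s.t.}\quad(x,y)\in Z,\quad y\ \text{solves}\ \mathrm{VI}(F(x,\cdot),C(x)). \tag{7}$$

Here $C(x)=\{y\in R^m:g(x,y)\le0\}$, with $g:R^{n+m}\to R^l$ continuously differentiable. The last constraint means that $y\in C(x)$ and $(v-y)^TF(x,y)\ge0$ for all $v\in C(x)$. Let $\mathcal F$ be the feasible region, and put

$$r(x,y,\lambda)=\Big\|F(x,y)+\sum_{i=1}^l\lambda_i\nabla_yg_i(x,y)\Big\|_1+\sum_{i=1}^l\big((g_i(x,y))_++\lambda_i|g_i(x,y)|\big).$$

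A multiplier at $(x,y)$ is a vector $\lambda\ge0$ with $r(x,y,\lambda)=0$. The constraint qualification SBCQ (Ref. 2) requires that every convergent sequence of points of $\mathcal F$ admit a bounded sequence of multipliers. For $d\in\mathcal F$, define $f_d$ like $\theta_d$, with $\mathcal F$ in place of $W$.

**Theorem 3.1.** See Ref. 1, Theorem 3.1. Let $Z$ be compact subanalytic, and let $F,g_i,\nabla_yg_i$ be continuous subanalytic. Let $g_i(x,\cdot)$ be convex for each $x$ in the projection of $Z$, and let SBCQ hold on $\mathcal F\ne\emptyset$. Suppose that $f$ is Hölder continuous on $Z$, or that $f-f_d$ is continuous subanalytic on $Z$ for some $d\in\mathcal F$. Then there exist $\delta,\alpha^*,\gamma^*>0$ with the following property. For $\alpha\ge\alpha^*$ and $\gamma\ge\gamma^*$, a point $(x,y)$ solves (7) if and only if, for some $\lambda$, the point $(x,y,\lambda)$ minimizes $f+\alpha r^{1/\gamma}$ over

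$$X=Z\times\{\lambda\ge0:\|\lambda\|\le\delta\}.$$

**Proof.** We begin with the reformulation of Ref. 2, Theorem 1.3.5. There is $\delta>0$ such that every point of $\mathcal F$ has a multiplier of norm at most $\delta$; otherwise, the compactness of $Z$ would give a convergent sequence violating SBCQ. Conversely, by convexity, every point of $Z$ with a multiplier lies in $\mathcal F$. Thus $\mathcal F$ is the projection of the compact zero set $W$ of $r$ in $X$. In particular, $f_d$ is well defined.

Minimizing $f$ over $W$ is a program of the form (1), with residual $r$ and continuous subanalytic constraints

$$g\le0,\qquad F+\sum_i\lambda_i\nabla_yg_i=0,\qquad\lambda_ig_i=0,\quad i=1,\dots,l.$$

In the Hölder case, apply Theorem 2.3. In the other case, Lemma 2.3 with $\psi=f_d-f$ gives (4) for $\theta=f$, and the proof of Theorem 2.1 applies from there. □

## 4. Some Facts Related to Curve Selection

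For completeness, we recall the standard proof of Theorem 2.2. Write $C\{w\}$ for the ring of convergent power series. We use three classical facts.

(i) Noether normalization, a direct consequence of the Weierstrass theorems: a quotient of $C\{w\}$ by a prime ideal is a finite module over a subalgebra isomorphic to $C\{y_1,\dots,y_e\}$, for some $e\ge0$ (Ref. 14).

(ii) The Newton–Puiseux theorem: the field $\mathcal P=\bigcup_{N\ge1}C((t^{1/N}))$ is algebraically closed (Ref. 15, Chapter IV).

(iii) A homomorphism from a ring into an algebraically closed field extends to every integral extension of that ring (Ref. 16, Chapter VII).

**Proof of Theorem 2.2.** Take $w^*=0$. By hypothesis, no power of $H$ lies in the ideal $(G_1,\dots,G_l)$ of $C\{w\}$. Hence some prime ideal contains all the $G_i$ but not $H$. Let $D$ be the quotient by this prime, and let $B\subseteq D$ be the subalgebra given by (i). In the domain $D$, a monic equation of least degree for $H$ over $B$ has a nonzero constant term $b$, and $H$ divides $b$.

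Restriction to a line through the origin on which $b$ does not vanish identically gives a homomorphism $\chi:B\to C[[t]]$ with $\chi(b)\ne0$; if $e=0$, take the inclusion. By (ii) and (iii), it extends to $\chi:D\to\mathcal P$. Since $D$ is finite over $B$, its image lies in a single field $C((t^{1/N}))$ and is integral over $C[[t]]$. It therefore lies in $C[[t^{1/N}]]$.

Renaming $t^{1/N}$ as $t$, we obtain a $C$-algebra homomorphism $\chi:C\{w\}\to C[[t]]$ that annihilates every $G_i$ but not $H$. Its composition with evaluation at $t=0$ has the unique maximal ideal as kernel, so $w(t)=\chi(w)$ satisfies $w(0)=0$. By Taylor expansion, $\chi(G)$ and $G(w(t))$ agree modulo every power of $t$, for each $G\in C\{w\}$. Hence they are equal, and $w(t)$ is the required arc. □

## References

1. Lin, G. H., and Fukushima, M., *Some Exact Penalty Results for Nonlinear Programs and Mathematical Programs with Equilibrium Constraints*, Journal of Optimization Theory and Applications, Vol. 118, pp. 67–80, 2003.
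2. Luo, Z. Q., Pang, J. S., and Ralph, D., *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, United Kingdom, 1996.
3. Warga, J., *A Necessary and Sufficient Condition for a Constrained Minimum*, SIAM Journal on Optimization, Vol. 2, pp. 665–667, 1992.
4. Dedieu, J. P., *Penalty Functions in Subanalytic Optimization*, Optimization, Vol. 26, pp. 27–32, 1992.
5. Bierstone, E., and Milman, P. D., *Semianalytic and Subanalytic Sets*, Publications Mathématiques de l'IHES, Vol. 67, pp. 5–42, 1988.
6. Valette, G., *On Subanalytic Geometry*, arXiv:2507.23622, 2025.
7. Feehan, P. M. N., *Resolution of Singularities and Geometric Proofs of the Łojasiewicz Inequalities*, Geometry and Topology, Vol. 23, pp. 3273–3313, 2019.
8. McShane, E. J., *The Lagrange Multiplier Rule*, American Mathematical Monthly, Vol. 80, pp. 922–925, 1973.
9. Andreani, R., Martínez, J. M., and Svaiter, B. F., *A New Sequential Optimality Condition for Constrained Optimization and Algorithmic Consequences*, SIAM Journal on Optimization, Vol. 20, pp. 3533–3554, 2010.
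10. Milnor, J., *Singular Points of Complex Hypersurfaces*, Princeton University Press, Princeton, New Jersey, 1968.
11. Kurdyka, K., Mostowski, T., and Parusiński, A., *Proof of the Gradient Conjecture of R. Thom*, Annals of Mathematics, Vol. 152, pp. 763–792, 2000.
12. Ioffe, A. D., *Regular Points of Lipschitz Functions*, Transactions of the American Mathematical Society, Vol. 251, pp. 61–69, 1979.
13. Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, NY, 1983.
14. Łojasiewicz, S., *Introduction to Complex Analytic Geometry*, Birkhäuser, Basel, Switzerland, 1991.
15. Walker, R. J., *Algebraic Curves*, Princeton University Press, Princeton, New Jersey, 1950.
16. Lang, S., *Algebra*, 3rd Edition, Springer, New York, NY, 2002.
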